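# Counting the Runs That Certify an Agent Skill: Constant-Factor Bounds over All Adaptive Pass/Fail Exams

Claude

*Autonomous unpublished manuscript*

## Abstract

A registry certifies a skill by running an agent with and without it on random task variants, and it pays for every run. The usual information bound for such an exam takes the number of runs per variant as given. We let the exam choose, after every run, which arm to run next and on which variant. We assume pass/fail scores, i.i.d. variants, runs that are independent given the variant, and exams that see only the scores. For every population of variants we give an explicit formula for the optimal expected number of runs, up to an absolute constant factor. One anytime-valid exam attains it, up to an iterated logarithm, without knowing the population. Rerunning a variant can be far better than drawing a new one. Certifying a lift $\Delta$ can take order $\Delta^{-1}$ runs where every exam that sets a variant's run counts in advance needs order $\Delta^{-3/2}$, and no larger gap is possible. When run-to-run noise dominates, we also find the exact leading constants for exams tuned to the population. The optimal saving is then the factor $(\mathbb E\sqrt d)^2/\mathbb E d$, where $d$ is the probability that the two arms disagree on a variant.

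## 1 Introduction

Chettupalli and Dingari (2026) build an admission gate for agent skills around a paired exam. The agent attempts each hidden variant $r$ times with the skill and $r$ times without, and a betting test reads the differences. They measure costs against the bound of $\log(1/a)/K_{\inf}$ variants for an exam at level $a$, where $K_{\inf}$ is the information in one difference. The costs are substantial. One of their simulated libraries spends over 23,000 runs per correct admission. Much of the evidence consists of ties, which make up 54% and 69% of the differences in the two benchmarks they reanalyze.

The quantity $K_{\inf}$ belongs to one design. A registry could instead leave a variant after a tie and return to variants on which the arms disagree. The usual variance calculation discourages this, because among fixed allocations one run per fresh instance is best (Birattari, 2004). Selective reruns also bias the obvious average.

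We ask how many runs certification needs when the design is free, and which exam achieves that number.

**Findings.** All statements concern the pass/fail model of Section 3, with a margin between $-1/2$ and $1/2$.

1. **The optimal cost has an explicit form** (Theorem 4). If the lift differs from the margin by $g$, the cost at level $a\le1/2$ is of order $(V/g^2+1/g)\log(1/a)$, where $V$ is the sum of three moments in Eq. (1). The lower bound covers every adaptive exam, including one designed for the true population.
2. **One exam is nearly optimal for every population** (Section 4 and Theorem 4). It reruns disagreements, produces one unbiased score in $[-1,1]$ per variant, and spends at most $9n$ runs on its first $n$ variants. Not knowing the population adds an iterated logarithm to $\log(1/a)$.
3. **Setting run counts in advance can lose a polynomial factor** (Theorem 5). At margin zero and lift $\Delta\le1/4$, the worst loss is of order $\Delta^{-1/2}$ exactly.
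4. **When noise dominates, the constants are exact** (Theorem 6). The best tuned exam needs $(4+o(1))(\mathbb E\sqrt d)^2\log(1/a)/g^2$ runs. With counts set in advance, $\mathbb Ed$ replaces $(\mathbb E\sqrt d)^2$.
5. **Ties carry information** (Corollary 7). Two populations can generate identically distributed paired differences and yet cost order $\Delta^{-4/3}$ and $\Delta^{-1}$ runs. They differ only in whether their deterministic variants always fail or always pass.

**Contributions.** (i) A rerun rule and a budget controller that obtain the benefit of Neyman allocation from a bounded average number of runs per variant. (ii) A matching lower bound for each population. Its main step shows that a reweighting of the population is revealed only at the rate at which variants stop looking deterministic (Lemma 9). (iii) The consequences above, and the price of resubmission measured in runs (Corollary 8).

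**What we do not claim.** The paper is theoretical, and the constants in Theorem 4 are large and not optimized. We claim no optimality for graded scores, for arms that share random numbers, or for exams that use features of the task text. The betting test and the change-of-measure inequality are standard.

## 2 Related work

**Evaluating agents.** Miller (2024) and Wang (2025) split the variance of a paired comparison into a part due to the questions and a part due to repeated sampling. Wang finds that the second part is typically larger. Recent methods allocate reruns adaptively over the items of a fixed benchmark to estimate an agent's score (*Titrate*, 2026; *Variance Reduction in LLM Evaluation*, 2026). They continue the line of Neyman (1934) and Carpentier and Munos (2011). In our setting the supply of variants is unlimited, most variants are seen only a few times, and the null concerns the whole population. Balachandran (2026) gives matching label-complexity bounds for model updates by paying only for disagreements. For us, finding a disagreement is itself the cost.

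**Populations of coins.** The closest theoretical work is Lee and Valiant (2021). They estimate the fraction of coins with bias above $1/2$, under a gap assumption, by concentrating flips on rare coins, and they prove a lower bound for all adaptive algorithms. They also construct optimal estimators for known populations by mathematical programming. Adaptivity gains a logarithmic factor in their worst-case bounds. Lin et al. (2026) determine how deeply tasks must be retested to learn a retry decision. Both targets are nonlinear in the coin's bias. Ours is linear and has an unbiased estimate from a single pair, yet adaptive replication gains a polynomial factor.

**Sequential tests and sampling.** We use the betting test of Waudby-Smith and Ramdas (2024). Agrawal and Ramdas (2025) bound the cost of power-one tests for a given observation stream. Lower bounds with a choice of experiments go back to Chernoff (1959), and we use the form of Kaufmann et al. (2016) and Garivier et al. (2019). Our rerun rule borrows conditioning on discordant pairs from McNemar (1947), inverse sampling from Haldane (1945), and extra sampling after a rare hit from Thompson (1990). The controller is analysed by a drift argument of the kind used for virtual queues (Neely, 2010). To our knowledge the rule, the formula and its lower bound are new.

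## 3 The exam design problem

**Runs.** A variant is a pair $\theta=(p_0,p_1)\in[0,1]^2$ of pass probabilities, for the comparator and for the skill. Fresh variants are i.i.d. from a *population* $P$, and $\theta$ is not observed. A run of arm $j$ costs one unit and passes with probability $p_j$, independently given $\theta$.

A *pair* is one run of each arm on the same variant. It is a win if only the skill passes, a loss if only the comparator passes, and a tie otherwise. Wins and losses are *discordant*. Write
$$
\mu=p_1-p_0,\qquad d=p_1(1-p_0)+p_0(1-p_1),\qquad \Delta=\mathbb E\mu .
$$
Then $d$ is the probability of a discordant pair and $|\mu|\le d$. We set $0/0=0$.

**Exams.** An exam is a randomized rule that uses the outcomes so far either to choose the next arm and variant, fresh or old, or to stop. On stopping it certifies or refuses. Let $R$ be its number of runs.

Fix a margin $\delta\in[-1/2,1/2]$ and a side $s\in\{1,-1\}$. A population is *null* if $s(\Delta-\delta)\le0$. Admission is the case $s=1$, and stopping for futility is the case $s=-1$. An exam has *level* $a$ if it certifies with probability at most $a$ under every null population. Throughout, $P$ has gap $g=s(\Delta-\delta)>0$, so $g\le3/2$.

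An exam is *preset* if it fixes, and pays for, the numbers of runs of both arms on a variant before seeing any outcome on that variant. These numbers may depend on earlier variants. The exams of Chettupalli and Dingari are preset, whatever $r$ and the bet.

Let $R^*(P)$ be the infimum of $\mathbb E_PR$ over level-$a$ exams that certify with probability one under $P$. Let $R_0^*(P)$ be the same infimum over preset exams.

**The formula.** Put $A=\mathbb E\sqrt d$, $\bar p=\mathbb Ep_0$ and $\kappa=\bar p\,p_0+(1-\bar p)(1-p_0)$. So $\kappa$ is the probability that a comparator run on this variant agrees with one on a fresh variant. Define
$$
V=A^2+\mathbb E\mu^2+\mathbb E\Big[\kappa\,\frac{\mu^2}{d}\Big],\qquad T=\frac V{g^2}+\frac1g,\qquad T_0=\frac{\mathbb Ed}{g^2}+\frac1g. \tag{1}
$$
Each term of $V$ is at most $\mathbb Ed$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

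## 4 An exam that reruns disagreements

The exam has three components. Proofs are in Appendix A.

### 4.1 The hyperbolic rule

An *episode* with threshold $t>0$ runs one pair on a variant. If the pair is a tie, the episode returns $Y=0$. Otherwise it runs further pairs until
$$
(\text{number of pairs})\times(\text{number of discordant pairs})\ \ge\ t,
$$
and returns $Y=(\text{wins}-\text{losses})/(\text{wins}+\text{losses})$. All counts include the first pair. Let $X$ be the number of *reruns*, meaning pairs after the first.

**Lemma 1 (One episode).** For every variant, $|Y|\le1$, $X<t$ and $\mathbb EY=\mu$. Moreover
$$
\mathbb EX\le\min\Big\{dt,\ \sqrt{dt}+\tfrac14\Big\}\le2\sqrt{dt},
$$
$$
\mathbb EY^2\le\frac{\mu^2}d+\min\Big\{d,\ \frac{d+\mathbb EX}t\Big\}\le\frac{\mu^2}d+3\sqrt{d/t}.
$$

The first pair estimates how often the arms disagree, and the reruns refine the estimate of who wins when they do. The rule never looks at who won, so it creates no bias. For large $dt$ it spends about $\sqrt{dt}$ pairs on average. This is proportional to $\sqrt d$, as Neyman allocation requires.

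### 4.2 Setting the threshold

The *rerun exam* keeps four balances $M_0,M_1,B_0,B_1$, all initially zero. On the $i$th fresh variant it does the following.

1. Add 1 to each balance.
2. Run the comparator once, and call the outcome $z\in\{0,1\}$.
3. Set $m=\lceil M_z/2\rceil$ and $t=B_z/m^2$. Run $m$ episodes with threshold $t$ on this variant, and let $Z_i$ be the average of their outputs.
4. Subtract $m$ from $M_z$, and subtract the total number of reruns from $B_z$.

Unspent budget accumulates. The threshold therefore rises when disagreements are rare, and a variant receives more episodes when its comparator outcome is rare. Let $\mathcal F_i$ be the history after variant $i$.

**Proposition 2 (Cost and variance).** The first $n$ variants use at most $9n$ runs. Under $P$, $\mathbb E[Z_i\mid\mathcal F_{i-1}]=\Delta$, and every bounded stopping time $\tau$ satisfies
$$
\mathbb E\sum_{i\le\tau}Z_i^2\ \le\ 20\,V\,\mathbb E\tau+5 .
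$$

### 4.3 The betting test

Let $\lambda_j=2^{-j}/3$ and $w_j=1/\{(j+1)(j+2)\}$ for $j\ge0$. The exam certifies at the first $n$ with $W_n\ge1/a$, where
$$
W_n=\sum_{j\ge0}w_jK_n(\lambda_j),\qquad K_n(\lambda)=\prod_{i\le n}\{1+\lambda s(Z_i-\delta)\}.
$$

**Proposition 3 (Validity).** Suppose $s(\mathbb E[\mu(\theta_i)\mid\mathcal F_{i-1}]-\delta)\le0$ for every $i$. Then $W_n$ is a nonnegative supermartingale with $W_0=1$. The exam certifies with probability at most $a$ under any additional stopping rule, and its stopped wealth is an e-value.

The population may thus drift between variants. Lineage spending and e-LOND (Xu and Ramdas, 2024) use only the conclusions of Proposition 3, so they apply unchanged. The design is a deterministic function of the outcomes, and a verifier can recompute it from the transcripts.

## 5 The price of certification in runs

**Scope, in brief.** The lower bounds allow the exam to be designed for $P$, to run the arms separately and to revisit variants. Theorem 4(b) uses no knowledge of $P$. Statements about $R^*$ and $R_0^*$ allow tuning to $P$, but the tuned exams remain valid for every null population. Proofs are in Appendix B. We write $h$ for the binary entropy in nats.

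**Theorem 4 (Price of certification).** There is an absolute constant $C$ such that the following hold for every population $P$ with gap $g>0$.

*(a)* There is a null population $Q$, depending only on $P$, $\delta$ and $s$, with this property. Every exam that certifies with probability at most $a$ under $Q$, and at least $1-\beta\ge1/2$ under $P$, has
$$
\mathbb E_PR\ \ge\ \frac TC\,\{(1-\beta)\log(1/a)-h(\beta)\}.
$$

*(b)* The rerun exam certifies with probability one under $P$, and
$$
\mathbb E_PR\ \le\ C\,T\,\{\log(1/a)+\log\log(16+V/g)\}.
$$

*(c)* For $a\le1/2$, $R^*(P)\asymp T\log(1/a)$.

Each term of $T$ corresponds to something the exam must rule out.

- The term $1/g$ accounts for rare variants with a large effect in the opposite direction.
- The term $A^2$ accounts for small shifts in the pass probabilities of noisy variants.
- The term $\mathbb E\mu^2$ accounts for an unrepresentative sample of variant effects.
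- The term $\mathbb E[\kappa\mu^2/d]$ accounts for effects on variants that look deterministic. Such a variant takes about $1/d$ runs to reveal itself, and $\kappa$ measures how many variants resemble it until then.

Two special cases are simpler. If $\bar p\in[0.1,0.9]$, then $V\asymp A^2+\mathbb E[\mu^2/d]$. If $\delta=0$ and the skill hurts on no variant, the last two terms of $V$ sum to at most $2\Delta$, so $T\asymp A^2/\Delta^2+1/\Delta$. The iterated logarithm in (b) is the familiar cost of not knowing the gap (compare Farrell, 1964).

**Theorem 5 (Price of presetting).** Let $a\le1/2$.

*(a)* $R_0^*(P)\asymp T_0\log(1/a)$, and one pair per variant attains this order.

*(b)* For every $P$, $R_0^*(P)\lesssim g^{-1/2}R^*(P)$.

*(c)* Let $\delta=0$ and $0<\Delta\le1/4$. Some population with lift $\Delta$ has
$$
R^*\asymp\Delta^{-1}\log(1/a),\qquad R_0^*\asymp\Delta^{-3/2}\log(1/a).
$$
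The rerun exam attains the first order without knowing the population.

Part (a) includes every fixed $r$ with the Kelly bet. The benchmark $\log(1/a)/K_{\inf}$ can therefore overstate the necessary number of runs by an unbounded factor.

**Exact constants.** Put $U=\mathbb E[\mu^2/d]$ and $\omega=(U+g)/A^2$. A small $\omega$ means that run-to-run noise dominates the other terms of $T$.

**Theorem 6 (When noise dominates).** As $\omega\to0$, uniformly in $P$, $\delta$ and $a\le1/2$,
$$
R^*(P)=(4+o(1))\frac{(\mathbb E\sqrt d)^2}{g^2}\log\frac1a,\qquad R_0^*(P)=(4+o(1))\frac{\mathbb Ed}{g^2}\log\frac1a .
$$

For example, fix a law of $p_0$ that is not supported on $\{0,1\}$, take $\delta=0$, and let the skill add $\gamma$ to every logit. Then $\mu=d\tanh(\gamma/2)$, so $\omega\to0$ as $\gamma\downarrow0$, and
$$
\frac{R^*}{R_0^*}\to\frac{\big(\mathbb E\sqrt{p_0(1-p_0)}\big)^2}{\mathbb E[p_0(1-p_0)]}.
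$$
Wang (2025) reports that per-question pass rates are well described by a $\mathrm{Beta}(\bar p,1-\bar p)$ law. Under that law the limit is $8/\pi^2\approx0.81$ at $\bar p=0.5$, and about $0.38$ at $\bar p=0.9$.

**What ties reveal.** McNemar's test discards ties, and a test based on differences merges double passes with double failures. An optimal design must tell them apart.

**Corollary 7 (Differences are not enough).** Let $\delta=0$, $a\le1/2$ and $0<\Delta\le1/8$. There are populations $P$ and $P'$ with lift $\Delta$ and the same law of $(\mu,d)$ such that
$$
R^*(P)\asymp\Delta^{-4/3}\log(1/a),\qquad R^*(P')\asymp\Delta^{-1}\log(1/a).
$$
A level-$a$ exam that runs pairs, observes only their differences and has power one under $P'$ needs $\gtrsim\Delta^{-4/3}\log(1/a)$ runs in expectation under $P'$.

**Resubmission.** Take $s=1$ and the honest author of Chettupalli and Dingari. The first helpful version has population $P$ and arrives at attempt $J\sim\pi$. The event $\{J=k\}$ is determined before the variants of exam $k$ are drawn. Let $R_J$ be the number of runs in exam $J$, which is taken to run whatever happened earlier. Write $H(\pi)$ for the entropy of $\pi$ and $\bar\alpha=\log\{1/(1-\alpha)\}$.

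**Corollary 8 (Price of resubmission in runs).**

*(a)* Suppose a gate's exams are fixed before the lineage starts, although each may use any adaptive design. Suppose the gate ever admits a null version with probability at most $\alpha$, and every exam has power at least $1-\beta\ge1/2$ under $P$. Then
$$
\mathbb ER_J\ge\frac TC\big[(1-\beta)\{\log(1/\bar\alpha)+H(\pi)\}-h(\beta)\big].
$$

*(b)* Rerun exams at levels $\alpha q_k$, with $\sum_kq_k\le1$, have lineage error at most $\alpha$ and
$$
\mathbb ER_J\le C\,T\{\log(1/\alpha)+H(\pi)+\mathrm{KL}(\pi\|q)+\log\log(16+V/g)\}.
$$

Useless versions are covered by Theorem 4 with $s=-1$, and both bets can read the same scores $Z_i$. Consider a placebo with $\mu\equiv0$. Establishing at level $\alpha_{\rm f}\le1/2$ that its lift is below $\delta_{\rm f}\in(0,1/2]$ has optimal cost of order $(A^2/\delta_{\rm f}^2+1/\delta_{\rm f})\log(1/\alpha_{\rm f})$.

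## 6 Discussion, limitations and conclusion

**Recommendations for registries.** In the regime of Theorem 6, the ratio $(\mathbb E\sqrt d)^2/\mathbb Ed$ tells a registry whether reruns are worthwhile. It is near one when all variants are equally noisy, and small when a minority of variants carries the noise. A rerun should keep the variant, use fresh agent randomness, and contribute to that variant's single score.

**Limitations.** Validity needs the pairs on one variant to be i.i.d., so caching or drift during a variant's reruns can break it. Coupling the two arms within a pair is harmless: Section 4 and Theorem 4(b) hold with the same proofs if $d$ denotes the resulting discordance probability. The lower bounds assume independent runs of equal cost and no side information. Reruns are sequential and add latency. Corollary 8(a), like the theorem it transfers, does not cover gates that carry evidence between versions.

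**Conclusion.** For pass/fail exams with independent runs, Eq. (1) determines the cost of certification over all designs, up to a constant factor. One exam attains it for every population, up to an iterated logarithm, and it can use polynomially fewer runs than any preset exam.

## Appendix A. Proofs for Section 4

**Lemma 1.** The case $d=0$ is trivial. Let $b=\mu/d$, and condition on which pairs of the variant's infinite sequence are discordant. This determines $X$ and the final number $N$ of discordant pairs. The signs of those pairs remain i.i.d. with mean $b$. So if the first pair is discordant, $Y$ has conditional mean $b$ and conditional second moment $b^2+(1-b^2)/N$. Hence $\mathbb EY=db=\mu$.

Write $\mathbb E'$ for expectation given that the first pair is discordant. At stopping $N(X+1)\ge t$, so
$$
\mathbb EY^2\le db^2+d\,\mathbb E'[1/N]\le\frac{\mu^2}d+\min\Big\{d,\ \frac{d+\mathbb EX}t\Big\}.
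$$
If $X\ge1$, the rule had not stopped after $X$ pairs, of which at least $\max(1,N-1)$ were discordant. Therefore $X<t$ and $X(N-1)<t$. In particular $\mathbb EX\le dt$.

Put $y=\mathbb EX=d\,\mathbb E'X$. Wald's two identities for the bounded stopping time $X$ give
$$
\mathbb E'(N-1)=y,\qquad \mathbb E'(N-1-dX)^2=(1-d)y.
$$
By Jensen's inequality,
$$
(2y)^2\le\mathbb E'(N-1+dX)^2=\mathbb E'(N-1-dX)^2+4d\,\mathbb E'[X(N-1)]\le y+4dt .
$$
Solving the quadratic gives $y\le\sqrt{dt}+1/4$. The bound $2\sqrt{dt}$ follows by treating $dt\le1$ and $dt>1$ separately. For the last inequality of the lemma, use $d\le\sqrt{d/t}$ when $t\le1$, and $(d+2\sqrt{dt})/t\le3\sqrt{d/t}$ when $t>1$. ∎

**Proposition 2.** The withdrawals satisfy $m\le M_z$ and $\sum X<mt\le B_z$, so no balance becomes negative. The four balances receive $4n$ units in all, and each pair uses one unit. With the $n$ initial comparator runs, this gives at most $9n$ runs. Given $\mathcal F_{i-1}$, $\theta_i$ and $z$, the episodes are i.i.d. with mean $\mu(\theta_i)$, which proves unbiasedness.

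Let $M_{z,i},B_{z,i}\in[1,i]$ be the balances after step 1 of variant $i$. They are $\mathcal F_{i-1}$-measurable. With $\phi_1=p_0$ and $\phi_0=1-p_0$, put
$$
F_z=\mathbb E\phi_z,\qquad A_z=\mathbb E[\phi_z\sqrt d],\qquad U_z=\mathbb E[\phi_z\mu^2/d]\le F_z .
$$
Then $A_0+A_1=A$ and $\sum_zF_zU_z=\mathbb E[\kappa\mu^2/d]$. Since $m\ge M_z/2$ and $m\sqrt t=\sqrt{B_z}$, Lemma 1 gives
$$
\mathbb E[Z_i^2\mid\mathcal F_{i-1}]\le\mathbb E\mu^2+\sum_z\Big(\frac{2U_z}{M_{z,i}}+\frac{3A_z}{\sqrt{B_{z,i}}}\Big). \tag{2}
$$
Write $\bar n=\mathbb E\tau$. We sum the two kinds of terms separately.

*The balances $B_z$.* Let $B=B_{z,i}$, and let $x\le B$ be the amount withdrawn from it at variant $i$. Lemma 1 gives $\mathbb E[x\mid\mathcal F_{i-1}]\le2A_z\sqrt B$. Since $B\ge1$,
$$
\sqrt{B_{z,i+1}}=\sqrt{B+1-x}\ \ge\ \sqrt{B+1}-\frac x{\sqrt{B+1}}\ \ge\ \sqrt B+\frac2{5\sqrt B}-\frac x{\sqrt B}.
$$
Sum over $i\le\tau$ and use $\sqrt{B_{z,\tau+1}}-1\le\sqrt\tau$. This yields
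$$
\mathbb E\sum_{i\le\tau}B_{z,i}^{-1/2}\le\tfrac52\sqrt{\bar n}+5A_z\bar n .
$$
These terms of (2) thus contribute at most $\tfrac{15}2A\sqrt{\bar n}+15A^2\bar n\le20A^2\bar n+3$.

*The balances $M_z$.* We may assume $F_z>0$. If the comparator outcome is not $z$, then $M_{z,i+1}=M_{z,i}+1$. Otherwise $M_{z,i+1}\ge(M_{z,i}+1)/2$. Since $\log_2(1+x)\ge x$ on $[0,1]$,
$$
\mathbb E[\log_2M_{z,i+1}-\log_2M_{z,i}\mid\mathcal F_{i-1}]\ge\frac1{M_{z,i}}-F_z .
$$
Summing, and using $1+\bar n\le(1+F_z\bar n)/F_z$, we get
$$
\mathbb E\sum_{i\le\tau}\frac1{M_{z,i}}\le F_z\bar n+\log_2(1+\bar n)\le\tfrac52F_z\bar n+\log_2\frac1{F_z}.
$$
We have $U_z\le F_z$ and $\sum_zF_z\log_2(1/F_z)\le1$. So these terms of (2) contribute at most $5\bar n\sum_zF_zU_z+2$. Adding the contributions proves the bound. ∎

**Proposition 3.** As above, $\mathbb E[Z_i\mid\mathcal F_{i-1}]=\mathbb E[\mu(\theta_i)\mid\mathcal F_{i-1}]$. Each factor of $K_n(\lambda_j)$ lies in $[1/2,3/2]$ and has conditional mean at most one. The weights sum to one. The claims follow from Ville's inequality and optional stopping. ∎

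## Appendix B. Proofs for Section 5

**Theorem 4(b).** Let $\tau$ be the number of variants at certification. Put $\tau_n=\min(\tau,n)$ and $\bar n=\mathbb E\tau_n$. Let $\lambda_*=g/(40V+3g)\le1/3$, and choose $j$ with $\lambda=\lambda_j\in(\lambda_*/2,\lambda_*]$. Then $2^j\le2+27V/g$. Because $g\le3/2$, we also have $\lambda(20V+g^2)\le g/2$.

Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with
$$
\mathbb E[(Z_i-\delta)^2\mid\mathcal F_{i-1}]\le\mathbb E[Z_i^2\mid\mathcal F_{i-1}]+g^2.
$$
Proposition 2 then gives
$$
\mathbb E\log K_{\tau_n}(\lambda)\ \ge\ \lambda g\bar n-\lambda^2\{(20V+g^2)\bar n+5\}\ \ge\ \tfrac12\lambda g\bar n-\tfrac59 .
$$
Before certification $w_jK(\lambda)<1/a$, and the last factor is at most $3/2$. So $K_{\tau_n}(\lambda)\le3/(2aw_j)$. Combining the two bounds,
$$
\bar n\le160\,T\{\log(1/a)+\log(1/w_j)+1\}. \tag{3}
$$
Let $n\to\infty$, and use $R\le9\tau$ and $\log(1/w_j)\le2\log(j+2)$. ∎

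**Information rates.** Say that a null population $Q$ has *rate* $I$ if every exam's transcript can be enlarged with extra information so that the following holds. Given the enlarged past, the divergence from $P$ to $Q$ of what is seen at the next run is at most $I$. The likelihood factorizes over variants. Hence the conditional law of a variant depends only on what has been seen of that variant, however the exam interleaves its runs.

Suppose $Q$ has rate $I$. Let $x_n$ and $y_n\le a$ be the probabilities, under $P$ and $Q$, of certifying within $n$ runs. The chain rule and data processing give
$$
I\,\mathbb E_PR\ge\mathrm{kl}(x_n,y_n)\ge x_n\log(1/a)-h(x_n),
$$
where $\mathrm{kl}$ is the Bernoulli divergence. If the power is at least $1-\beta\ge1/2$, letting $n\to\infty$ yields
$$
I\,\mathbb E_PR\ge(1-\beta)\log(1/a)-h(\beta). \tag{4}
$$

We use three ways to bound a rate. The first is to reveal $\theta$ at a variant's first run, which shows that $Q$ has rate $\mathrm{KL}(P\|Q)$.

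The second is to perturb each variant. Let $\sigma_j^2=p_j(1-p_j)$ and $\Sigma=\mathbb E(\sigma_0+\sigma_1)$, and note that $\sigma_0^2+\sigma_1^2=d-\mu^2$. Given functions $\eta_j(\theta)\in[0,1)$, let $Q$ be the law under $P$ of
$$
(p_0',p_1')=(p_0+s\eta_0\sigma_0^2,\ p_1-s\eta_1\sigma_1^2). \tag{5}
$$
Reveal the unperturbed $\theta$, which has law $P$ in both experiments. For $x$ between $p_j$ and $p_j'$ we have $x(1-x)\ge(1-\eta_j)\sigma_j^2$. So
$$
\mathrm{kl}(p_j,p_j')=\int_{p_j}^{p_j'}\frac{x-p_j}{x(1-x)}\,dx\le\frac{\eta_j^2\sigma_j^2}{2(1-\eta_j)}. \tag{6}
$$
Take $\eta_j=\min(\varepsilon/\sigma_j,\bar\eta)$, where $\varepsilon>0$ and $0<\bar\eta<1$. Then $\eta_j\sigma_j^2\ge\varepsilon\sigma_j-\varepsilon^2/(4\bar\eta)$. Therefore
$$
\text{if }\ \varepsilon\Sigma-\frac{\varepsilon^2}{2\bar\eta}\ge g,\ \text{ then $Q$ is null and has rate }\ \frac{\varepsilon^2}{2(1-\bar\eta)}. \tag{7}
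$$

The third way is to reveal $\theta$ late. Assign a variant to *corner* $c=0$ if $p_0+p_1\le1$, and to corner $c=1$ otherwise. Put
$$
u=\min(p_0+p_1,\ 2-p_0-p_1)\le1.
$$
In corner 0 we have $d=u-2p_0p_1$ and $2p_0p_1\le u/2$, and corner 1 is symmetric. So $|\mu|\le d\le u\le2d$. A run of either arm has an outcome different from $c$ with probability at most $u$. Write $G_c$ for the mass of corner $c$, and $P_c$ and $\mathbb E_c$ for conditioning on it.

**Lemma 9 (Hidden reweighting).** Fix a corner $c$ and a number $u_0\in(0,1/5]$ with $P_c(u\le u_0)\ge1/2$. Let $r=\max(u,u_0)$. Suppose $|\xi|\le1/2$ and $\mathbb E_c\xi=0$. Let $Q$ have density $1+\xi$ with respect to $P$ on corner $c$, and density 1 elsewhere. If $Q$ is null, it has rate $840\,\mathbb E_c[r\xi^2]$.

*Proof.* Reveal each variant's corner at its first run. The corner has the same law under $P$ and $Q$, and variants in the other corner contribute no divergence.

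In corner $c$, each run on a still hidden variant raises a flag with probability $r(\theta)$, whichever arm is run. Couple the flag with the outcome so that any outcome other than $c$ raises it. This is possible because $r\ge u$. A flag reveals $\theta$. From then on, including the flagged run, outcomes have the same law in both experiments. It remains to bound the divergence of the flag and the revealed $\theta$ for a variant with $k\ge0$ earlier runs, all unflagged.

Let $y=(1-r)/(1-u_0)\in[0,1]$, which equals 1 on $\{u\le u_0\}$. Under $P$, the conditional law of $\theta$ is $\nu=y^kP_c/\mathbb E_cy^k$. Since $\mathbb E_cy^k\ge1/2$, we have $\nu\le2P_c$ and $\nu(u\le u_0)\ge1/2$. Put $\bar r=\mathbb E_\nu r$ and $\bar\xi=\mathbb E_\nu\xi$. Then $1-\bar r\ge(1-u_0)/2\ge2/5$.

Under $Q$, the conditional law is $\psi\nu$ with $\psi=(1+\xi)/(1+\bar\xi)$. Here $\psi\ge1/3$ and $|\psi-1|\le2|\xi-\bar\xi|$. The likelihood ratio of $Q$ to $P$ at the next run is $\psi(\theta)$ if there is a flag. Otherwise it is
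$$
\frac{\mathbb E_\nu[(1-r)\psi]}{1-\bar r}=1-\frac{\mathbb E_\nu[r(\psi-1)]}{1-\bar r}\ \ge\ \frac13 .
$$
For $x\ge1/3$ we have $-\log x\le(1-x)+3(1-x)^2$. With Cauchy–Schwarz, the divergence is therefore at most
$$
3\Big\{\mathbb E_\nu[r(\psi-1)^2]+\frac{(\mathbb E_\nu[r(\psi-1)])^2}{1-\bar r}\Big\}\le\frac{3\,\mathbb E_\nu[r(\psi-1)^2]}{1-\bar r}\le60\{\mathbb E_\nu[r\xi^2]+\bar\xi^2\bar r\}.
$$

Write $\Xi=\mathbb E_c[r\xi^2]$. The first term in the last braces is at most $2\Xi$. For the second, $\mathbb E_c\xi=0$ gives $\bar\xi=-\mathbb E_c[\xi(1-y^k)]/\mathbb E_cy^k$. Since $1-y\le r$, we have $(1-y^k)^2\le\min(kr,1)$. Cauchy–Schwarz gives
$$
\bar\xi^2\le4\,\Xi\ \mathbb E_c\frac{(1-y^k)^2}r\le4\,\Xi\min(k,1/u_0).
$$
Also $r-u_0\le1-y$ and $(1-y)y^k\le1/(k+1)$, so $\bar r\le u_0+2/(k+1)$. Hence $\bar\xi^2\bar r\le12\,\Xi$ for every $k$. The divergence is at most $60\cdot14\,\Xi$. ∎

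**Theorem 4(a).** We construct at most five null populations. Let $Q$ be the one with the smallest rate $I$, and put $S=g^2/I$. By (4), it suffices to prove $V+g\lesssim S$.

*Step 1: $g\le2S$.* Mix $P$ with the variant that has $\mu=-s$, giving that variant weight $\varepsilon=g/(1+s\delta+g)$. The mixture has lift $\delta$. Its rate is at most $-\log(1-\varepsilon)\le2g$.

*Step 2: $v:=\operatorname{Var}\mu\le8S$.* If $v<4g$, use Step 1. Otherwise the density $1-s(g/v)(\mu-\Delta)$ lies in $[1/2,3/2]$ and gives lift $\delta$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, its rate is at most $g^2/v$.

*Step 3: $\Sigma^2\le8S$.* If $\Sigma^2<4g$, use Step 1. Otherwise apply (7) with $\bar\eta=1/2$ and $\varepsilon=2g/\Sigma$, which gives rate $4g^2/\Sigma^2$.

*Step 4: $\mathbb E\mu^2+A^2\lesssim S$.* We have $\sigma_0+\sigma_1\ge d-\mu^2\ge|\mu|-\mu^2$. Taking expectations, $|\Delta|(1-|\Delta|)\le\Sigma+v$. If $|\Delta|\le3/4$, it follows from $v\le1$ that $\Delta^2\le32(\Sigma^2+v)\lesssim S$. If $|\Delta|>3/4$, then $g>1/4$ and $\Delta^2\le4g\lesssim S$. So $\mathbb E\mu^2=v+\Delta^2\lesssim S$. Finally $\sqrt d\le\sigma_0+\sigma_1+|\mu|$ gives $A^2\le2\Sigma^2+2\mathbb E\mu^2\lesssim S$.

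*Step 5: $G_c^2\Lambda_c\lesssim S$ for each corner of positive mass, where $\Lambda_c=\mathbb E_c[\mu^2/u]$.* Let $u_0=4(\mathbb E_c\sqrt u)^2$. Then $G_c^2u_0\le8A^2$, so Step 4 settles the case $\Lambda_c\le5u_0$.

Suppose $\Lambda_c>5u_0$. Since $\Lambda_c\le\mathbb E_cu\le1$, we have $0<u_0<1/5$. By Markov's inequality, $\rho:=P_c(u\le u_0)\ge1/2$. Put
$$
\Lambda=\mathbb E_c[\mu^2/u;\ u>u_0],\qquad e=\mathbb E_c[\mu/u;\ u>u_0].
$$
Then $\Lambda\ge\Lambda_c-u_0\ge\frac45\Lambda_c>4u_0$. Also $|e|\le1-\rho\le\rho$, and Cauchy–Schwarz gives $e^2\le\Lambda/(2u_0)$.

Define $f=\mu/u$ on $\{u>u_0\}$ and $f=-e/\rho$ on $\{u\le u_0\}$. Then $|f|\le1$ and $\mathbb E_cf=0$. With $r=\max(u,u_0)$,
$$
\mathbb E_c[rf^2]=\Lambda+\frac{u_0e^2}\rho\le2\Lambda,\qquad \mathbb E_c[f\mu]\ge\Lambda-|e|u_0\ge\Lambda-\sqrt{\Lambda u_0/2}\ge\frac\Lambda2 .
$$
Let $\varepsilon=2g/(G_c\Lambda)$. If $\varepsilon>1/2$, then $G_c^2\Lambda<4g$ and Step 1 applies. Otherwise take $\xi=-s\varepsilon f$ in Lemma 9. This lowers $s\Delta$ by $\varepsilon G_c\mathbb E_c[f\mu]\ge g$, so the population is null. Its rate is at most
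$$
1680\,\varepsilon^2\Lambda=\frac{6720\,g^2}{G_c^2\Lambda}.
$$
Hence $G_c^2\Lambda_c\lesssim S$.

*Step 6: $\mathbb E[\kappa\mu^2/d]\lesssim S$.* In corner 0, $\kappa\le p_0+(1-\bar p)$ and $p_0\le u$. Moreover $1-\bar p\le G_0+\mathbb Eu$, because $1-p_0\le u$ in corner 1. By symmetry, $\kappa\le u+G_c+\mathbb Eu$ in either corner $c$. Now use $\mu^2/d\le2\mu^2/u\le2u$ and $\mathbb Eu\le2A$ to obtain
$$
\mathbb E[\kappa\mu^2/d]\le2\,\mathbb E\mu^2+2\sum_cG_c^2\Lambda_c+8A^2\lesssim S .
$$
Steps 1, 4 and 6 give $V+g\lesssim S$. ∎

**Theorem 4(c).** The lower bound is part (a) with $\beta=0$. For the upper bound, put all the weight on the bet $\lambda_j$ chosen in the proof of (b). Then (3) holds with $w_j=1$, and $1\lesssim\log(1/a)$. ∎

**Theorem 5.** *(a)* With one pair per variant, the score is the difference of the two outcomes, and its second moment is $\mathbb Ed$. The proof of (3), with a single bet and $\mathbb Ed$ in place of $V$, gives the upper bound.

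For the lower bound, let $\bar\sigma^2=\mathbb E(\sigma_0^2+\sigma_1^2)$, and suppose $\eta=g/\bar\sigma^2\le1/2$. Use (5) with $\eta_0=\eta_1=\eta$, which gives lift $\delta$. A preset exam chooses a variant's run counts independently of its $\theta$. We may therefore apply the chain rule one variant at a time and average (6) over $P$. For preset exams this proves (4) with
$$
I=\frac{\eta^2\max_j\mathbb E\sigma_j^2}{2(1-\eta)}\le\frac{g^2}{\bar\sigma^2}. \tag{8}
$$
So either $R_0^*\ge\bar\sigma^2\log(1/a)/g^2$ or $\bar\sigma^2<2g$. Theorem 4(a) gives $R_0^*\gtrsim(\mathbb E\mu^2+g)\log(1/a)/g^2$. Since $\mathbb Ed=\bar\sigma^2+\mathbb E\mu^2$, the claim follows.

*(b)* Since $A\ge\mathbb Ed$, we have
$$
T\ge\frac{(\mathbb Ed)^2}{g^2}+\frac1g\ge\frac{2\,\mathbb Ed}{g^{3/2}}.
$$
Hence $T_0\le\{1+1/(2\sqrt g)\}T\lesssim g^{-1/2}T$.

*(c)* Put mass $2\sqrt\Delta$ on $(1/2,\ 1/2+\sqrt\Delta/2)$, and split the rest evenly between $(0,0)$ and $(1,1)$. The lift is $\Delta$, $\mathbb Ed=\sqrt\Delta$ and $A^2=2\Delta$. Since $\mu\ge0$, $V\le4\Delta$. Thus $T\asymp\Delta^{-1}$ and $T_0\asymp\Delta^{-3/2}$. The iterated logarithm in Theorem 4(b) is bounded, because $V/g\le4$. ∎

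**Theorem 6.** *Upper bounds.* Suppose each variant yields an i.i.d. score $Y\in[-1,1]$ with mean $\Delta$ and $\mathbb E(Y-\delta)^2\le v$, where $\lambda=g/v=o(1)$. By Taylor's theorem, the fixed bet $\lambda$ has expected log growth at least $(1-o(1))g^2/(2v)$ per variant. Its overshoot is at most $3\lambda/2=o(\log(1/a))$. Wald's identity then bounds the expected number of variants by
$$
(2+o(1))\,v\log(1/a)/g^2.
$$
A second use of Wald's identity multiplies this by the expected number of runs per variant.

For one pair per variant, take $v=\mathbb Ed+g^2$. Since $g\le\omega A^2\le\omega\,\mathbb Ed$, we have $v=(1+o(1))\mathbb Ed$ and $\lambda\le\omega$. Each variant costs two runs, which gives the bound on $R_0^*$.

For $R^*$, run one episode per variant with $t=k^2/A^2$, where $k=\omega^{-1/2}$. By Lemma 1, a variant costs at most $2(k+5/4)$ runs on average, and
$$
\mathbb E(Y-\delta)^2\le U+g^2+\frac{(k+5/4)A^2}{k^2}\le\frac{(k+3)A^2}{k^2}=:v .
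$$
Here $\lambda\le\sqrt\omega$. The product of $v$ and the cost per variant is at most $(2+o(1))A^2$, as required.

*Lower bound for $R^*$.* We have $2\sigma_0\sigma_1=\sqrt{d^2-\mu^2}\ge d-\mu^2/d$ and $\sigma_0^2+\sigma_1^2\ge d-\mu^2/d$. So $\sigma_0+\sigma_1\ge\sqrt2(\sqrt d-|\mu|/\sqrt d)$, and
$$
\Sigma\ge\sqrt2\,(A-\sqrt U)\ge\sqrt2\,A(1-\sqrt\omega).
$$
Take $\bar\eta=\sqrt\omega$ and $\varepsilon=(1+\sqrt\omega)g/\Sigma$. For $\omega\le1/9$, the inequality $g\le\omega A^2$ gives $\varepsilon^2/(2\bar\eta)\le\sqrt\omega\,g$. So (7) applies, with rate at most $(1+o(1))g^2/(4A^2)$. Now use (4) with $\beta=0$.

*Lower bound for $R_0^*$.* We have $\bar\sigma^2\ge\mathbb Ed-U\ge(1-\omega)\mathbb Ed$, so $\eta=o(1)$ in (8). Also $|\sigma_1^2-\sigma_0^2|\le|\mu|$ and $\mathbb E|\mu|\le\sqrt{U\,\mathbb Ed}\le\sqrt\omega\,\mathbb Ed$. Hence $\max_j\mathbb E\sigma_j^2\le(1+\sqrt\omega)\mathbb Ed/2$. The rate in (8) is then at most $(1+o(1))g^2/(4\,\mathbb Ed)$, and (4) completes the proof. ∎

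**Corollary 7.** Let $x=\Delta^{1/3}\le1/2$. Both populations put mass $(x+x^2)/2$ on $(0,x)$ and mass $(x-x^2)/2$ on $(x,0)$. The remaining mass is on $(0,0)$ for $P$ and on $(1,1)$ for $P'$. Both have lift $x^3$, $A^2=\mathbb E\mu^2=x^3$ and $\mathbb E[\mu^2/d]=x^2$.

On the two noisy types, $\kappa\ge(1-x^2)(1-x)\ge3/8$ under $P$, while $\kappa\le2x$ under $P'$. So $T\asymp\Delta^{-4/3}$ for $P$ and $T\asymp\Delta^{-1}$ for $P'$, and Theorem 4(c) applies.

The law of a variant's paired differences is determined by $(\mu,d)$. An exam that sees only differences therefore has the same cost and power under both populations. ∎

**Corollary 8.** We follow the averaging argument of Chettupalli and Dingari.

*(a)* The population $Q$ of Theorem 4(a) is the same for every exam. Let $a_k$ be the probability that exam $k$ admits under $Q$. An author who always submits $Q$ is admitted with probability $1-\prod_k(1-a_k)\le\alpha$, so $\sum_ka_k\le\bar\alpha$. Gibbs' inequality gives
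$$
\sum_k\pi_k\log(1/a_k)\ge\log(1/\bar\alpha)+H(\pi).
$$
Apply Theorem 4(a) to exam $k$ and average over $\pi$.

*(b)* Proposition 3 and a union bound give the lineage error. Average Theorem 4(b) over $\pi$, using $\sum_k\pi_k\log(1/q_k)=H(\pi)+\mathrm{KL}(\pi\|q)$. ∎
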